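# On networks resilient to clique blockers under metric costs: A metric Turán theorem and its extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the clique-blocker-resilient network design problem, edges are bought at minimum cost so that an adversary must spend at least $\beta$ on vertex deletions to bring the weight of every clique down to $\eta$. We study the problem when the network is built from scratch, every pair of vertices can be joined, and the edge costs obey the triangle inequality. Our main result concerns unit blocking costs, with each vertex weighing at most $\eta$ and any two weighing more than $\eta$. In this case, some optimal network is a disjoint union of cliques, so the three-level design problem coincides with min-sum clustering. Equivalently, Turán's theorem holds in every finite metric space: a heaviest $K_{k+1}$-free graph can be chosen $k$-partite.

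We prove three further results for unit weights, unit blocking costs and any integer $\eta$. First, disjoint cliques are within a factor $\eta+1$ of optimal. Second, they lose nothing in expectation if resilience is measured by the linear relaxation of the blocker problem. Third, a polynomial-time algorithm achieves resilience $(1-\varepsilon)\beta$ at $O(\varepsilon^{-2})$ times the optimal cost, with a constant independent of $\eta$. Whether disjoint cliques are exactly optimal for all unit instances with $\eta\ge2$ remains open.

**Keywords:** Networks; Network design; Vertex clique blockers; Turán's theorem; Approximation algorithms

## 1. Introduction

A designer who expects an attack must decide how to arrange redundancy. One option is to build separate, tightly knit groups. Another is to let the groups overlap, so that each link protects several of them. Overlap seems more economical, but it also makes a design hard to find and hard to verify. This paper examines how much overlap can save when the cost of a link is a distance.

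### 1.1. Clique blockers and resilient network design

Let $H$ be a simple graph on $V=\{1,\dots,n\}$ with vertex weights $w_i>0$ and blocking costs $b_i>0$. The *minimum cost vertex blocker clique* problem (Mahdavi Pajouh, Boginski, & Pasiliao, 2014) asks for

$$\mathcal B(H,\eta)=\min_{D\subseteq V}\Big\{\sum_{i\in D}b_i:\ \text{every clique of } H-D \text{ has weight at most }\eta\Big\}.$$

We call $\mathcal B(H,\eta)$ the *resilience* of $H$.

Zhong, Mahdavi Pajouh, & Prokopyev (2023) introduced the *clique-blocker-resilient network design* (CBRND) problem, in which edges are added to a graph at minimum cost until its resilience is at least $\beta$. They proved it *NP*-hard and developed exact algorithms that enumerate candidate cliques. Some of their instances with 20 vertices remained unsolved after an hour.

We consider the version in which the initial graph is empty and every pair $\{i,j\}$ is available at cost $c_{ij}$:

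$$[\text{CBRND}]:\qquad \mathrm{OPT}=\min_H\{c(H):\ \mathcal B(H,\eta)\ge\beta\},$$

where $c(H)$ is the total cost of the edges of $H$. There are three levels of decisions. The designer selects edges, the adversary deletes vertices, and a heavy clique must then be found among the survivors.

### 1.2. Metric costs and disjoint cliques

If all weights and costs equal one, CBRND is a problem of extremal graph theory. For $\eta=1$, the theorem of Turán (1941) says that the optimal network is a disjoint union of cliques. Żak (2013) determined the optimum for general $\eta$ when $\beta$ is large and the number of vertices is unrestricted. Baumann & Briggs (2022) proved that optimal networks are disjoint unions of cliques for all $n$, $\eta$ and $\beta$, confirming the $(n,k,t)$-conjectures.

Less is known when edge costs differ. Weighted forms of Turán's theorem hold for complete multipartite host graphs (Bollobás, Erdős, & Straus, 1974) and for edge weights that are products or minima of vertex weights (Bennett, English, & Talanda-Fisher, 2018). The standard tool is symmetrization, which gives one vertex the neighborhood of another. It does not apply to distances, because a neighborhood that is cheap for one vertex may be expensive for the other.

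Some assumption on the costs is needed. Take five vertices with unit weights and blocking costs, and let $\eta=1$ and $\beta=3$. Give cost 1 to the edges of a 5-cycle and cost $2\rho$ to its chords, where $\rho>1$. The cycle is feasible and costs 5. A feasible union of disjoint cliques has at most two components, so it costs at least $\min\{3+2\rho,6\}>5$. Overlap therefore pays under an arbitrarily small violation of the triangle inequality.

### 1.3. Our contribution and the paper structure

We obtain the following results for metric costs. A *unit instance* has $w_i=b_i=1$ for all $i$ and integer $\eta$ and $\beta$.

(i) Suppose that blocking costs are unit, each vertex weighs at most $\eta$, and any two weigh more than $\eta$. Then some optimal network is a disjoint union of cliques (Theorem 1). This extends Turán's theorem to all finite metric spaces, together with the stability theorem of Füredi (2015). It also places this case of CBRND in *NP*. See Section 2.

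(ii) In a unit instance with any $\eta$, every network is matched by a random union of disjoint cliques, both in expected cost and in the expected value of the linear relaxation of the blocker problem (Theorem 2). See Section 3.1.

(iii) In a unit instance with any $\eta$, some feasible union of disjoint cliques costs at most $(\eta+1)\,\mathrm{OPT}$. If the ratio of the largest to the smallest cost is bounded and $n-\beta=o(n)$, the factor is $1+o(1)$, uniformly in $\eta$ (Theorem 3). See Section 3.2.

(iv) For unit instances, a polynomial-time algorithm finds a network with resilience at least $(1-\varepsilon)\beta$ and cost $O(\varepsilon^{-2})\,\mathrm{OPT}$ (Theorem 4). Up to a factor depending on $\gamma>1/2$, the same bound holds against networks that only have to preserve a $\gamma$-quasi-clique, a variant suggested by Zhong et al. (2023). See Section 4.

Our main tool is the pivot procedure that Ailon, Charikar, & Newman (2008) introduced for correlation clustering. Its analysis through induced three-vertex paths is also theirs. Random greedy independent sets are a classical route to Turán's theorem (Alon & Spencer, 2016). What we add is that, under metric costs, the edges removed by a random pivot pay in full for the edges it inserts. To the best of our knowledge, results (i)–(iv) are new. Section 5 lists what remains open.

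## 2. Structural properties and computational complexity

We fix notation in Section 2.1 and analyze the pivot procedure in Section 2.2. The main theorem is proved in Section 2.3, and its algorithmic consequences follow in Section 2.4.

### 2.1. Notation and assumptions

A *metric* is a symmetric function $d\ge0$ on $V\times V$ with $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. Distinct vertices may be at distance zero.

**Definition 1.** The costs are *gravity costs* if $c_{ij}=\mu_i\mu_jd_{ij}$ for a metric $d$ and masses $\mu_i>0$. They are *metric costs* if, in addition, all masses equal one.

**Definition 2.** For a partition $\mathcal P$ of $V$, the *cluster graph* $G_{\mathcal P}$ joins two vertices exactly when they lie in the same part.

We write $\alpha(H)$ for the independence number, $N(X)$ for the set of vertices with a neighbor in $X$, and $K(X)$ for the set of all pairs in $X$. The symbols $c(\cdot)$, $w(\cdot)$ and $\mu(\cdot)$ denote sums over sets. Under metric costs, the triangle inequality gives

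$$c(K(X))\le(|X|-1)\sum_{u\in X}c_{uv}\qquad\text{for all nonempty }X\subseteq V\text{ and all } v\in V.\tag{1}$$

In unit instances we assume $\eta,\beta\ge1$ and $n\ge\eta+\beta$, the last condition being equivalent to feasibility. In such an instance,

$$\mathcal B(G_{\mathcal P},\eta)=n-\sum_{C\in\mathcal P}\min\{|C|,\eta\}.\tag{2}$$

### 2.2. The pivot partition

**Algorithm 1:** The pivot procedure.

> **Input:** A graph $H$ on $V$ and masses $\mu$.
>
> 1. Set $R\leftarrow V$ and $J\leftarrow\emptyset$.
> 2. While $R\ne\emptyset$, choose $v\in R$ with probability $\mu_v/\mu(R)$. Let $C_v$ consist of $v$ and its neighbors in $R$. Add $v$ to $J$ and remove $C_v$ from $R$.
> 3. Return $\mathcal P=\{C_v:v\in J\}$.

The vertices of $J$ are the *pivots*. They form an independent set, so $|\mathcal P|\le\alpha(H)$. Let $A$ be the set of edges of $G_{\mathcal P}$ that are not in $H$, and let $Z$ be the set of edges of $H$ that are not in $G_{\mathcal P}$.

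**Lemma 1.** *Let $c_{ij}=\mu_i\mu_jd_{ij}$, where $d\ge0$ is symmetric and $d_{ik}\le\rho(d_{ij}+d_{jk})$ for all distinct $i,j,k$. Then*

$$\mathbb E\,c(A)\le\rho\,\mathbb E\,c(Z).$$

*In particular, $\mathbb E\,c(G_{\mathcal P})\le c(H)$ for gravity costs.*

**Proof.** Each pair is assigned to $A$, to $Z$ or to neither in the first iteration that removes one of its vertices. Fix an iteration and condition on the current set $R$.

A pair $\{x,y\}$ enters $A$ exactly when $x$ and $y$ are non-adjacent neighbors of the pivot $v$. It enters $Z$ exactly when $x$ and $y$ are adjacent, both differ from $v$, and precisely one of them is a neighbor of $v$. In both cases, $\{v,x,y\}$ induces a path in $H[R]$.

Conversely, consider an induced path with middle vertex $j$ and ends $i,k$. Pivot $j$ puts $\{i,k\}$ into $A$, pivot $i$ puts $\{j,k\}$ into $Z$, and pivot $k$ puts $\{i,j\}$ into $Z$. Hence, the expected costs entering $A$ and $Z$ in this iteration are, respectively,

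$$\sum\frac{\mu_i\mu_j\mu_k}{\mu(R)}\,d_{ik}\qquad\text{and}\qquad\sum\frac{\mu_i\mu_j\mu_k}{\mu(R)}\,(d_{ij}+d_{jk}),\tag{3}$$

where each sum has one term for each induced three-vertex path of $H[R]$. The first sum is at most $\rho$ times the second. Summing over the iterations proves the inequality. The last claim follows by taking $\rho=1$, since $c(G_{\mathcal P})=c(H)+c(A)-c(Z)$. □

The next lemma is needed for larger thresholds. We put $C_v=\emptyset$ if $v$ is not a pivot.

**Lemma 2.** *For every vertex $v$, we have $\mathbb E\,\mu(C_v)=\mu_v$.*

**Proof.** Let $R_t$ be the set $R$ at the start of iteration $t$. For adjacent $u$ and $v$,

$$\mu_u\Pr(u\in C_v)=\sum_t\mathbb E\Big[\mathbf 1\{u,v\in R_t\}\,\frac{\mu_u\mu_v}{\mu(R_t)}\Big]=\mu_v\Pr(v\in C_u).$$

The two outer expressions are also equal if $u=v$, and both vanish if $u$ and $v$ are distinct and non-adjacent. Since $v$ lies in exactly one part,

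$$\mathbb E\,\mu(C_v)=\sum_u\mu_u\Pr(u\in C_v)=\mu_v\sum_u\Pr(v\in C_u)=\mu_v.\qquad\square$$

### 2.3. The metric Turán theorem

**Theorem 1.** *Assume gravity costs and unit blocking costs. Suppose that $w_i\le\eta<w_i+w_j$ for all distinct $i,j$, and let $\beta\in\{1,\dots,n-1\}$. Then*

$$\mathrm{OPT}=\min\Big\{\sum_{C\in\mathcal P}c(K(C)):\ \mathcal P\text{ is a partition of }V\text{ into at most }n-\beta\text{ parts}\Big\}.$$

*If $d_{ik}<d_{ij}+d_{jk}$ for all distinct $i,j,k$, then every optimal network is a cluster graph.*

**Proof.** A clique weighs more than $\eta$ exactly when it has at least two vertices. Thus $\mathcal B(H,\eta)=n-\alpha(H)$, and $H$ is feasible exactly when $\alpha(H)\le n-\beta$. In particular, every partition into at most $n-\beta$ parts gives a feasible cluster graph.

Apply Algorithm 1 to an optimal network $H$. Every outcome has at most $\alpha(H)\le n-\beta$ parts. By Lemma 1, some outcome costs at most $c(H)$. This proves the formula.

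Now suppose that all triangle inequalities are strict. We may assume $n\ge3$, since smaller graphs are cluster graphs. Then all distances between distinct vertices are positive, and Lemma 1 applies with some $\rho<1$. Every outcome is feasible and $H$ is optimal, so

$$\mathbb E\,c(Z)\le\mathbb E\,c(A)\le\rho\,\mathbb E\,c(Z).$$

Therefore $\mathbb E\,c(Z)=0$. By (3), $H$ has no induced three-vertex path, and so it is a cluster graph. □

Taking complements gives the statement in Turán's form.

**Corollary 1.** *Let the edges of $K_n$ have weights $\mu_i\mu_jd_{ij}$, where $d$ is a metric and $\mu>0$. For every $k\ge1$, the maximum weight of a $K_{k+1}$-free subgraph equals the maximum weight of a $k$-partite subgraph.*

For example, on any finite set of points in a normed space, the largest total length of a triangle-free graph equals the length of a maximum cut. Taking all distances equal to one gives Turán's theorem and its product-weight version. Taking distances in $\{0,1\}$ gives the version for complete multipartite hosts.

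Lemma 1 also describes nearly optimal networks.

**Proposition 1.** *Under the assumptions of Theorem 1, suppose that $d_{ik}\le\rho(d_{ij}+d_{jk})$ for all distinct $i,j,k$, where $0<\rho<1$. Every feasible network $H$ can be made to contain a feasible cluster graph by adding edges of total cost at most*

$$\frac{\rho}{1-\rho}\,\big(c(H)-\mathrm{OPT}\big).$$

**Proof.** Every outcome of Algorithm 1 is feasible. Hence,

$$c(H)-\mathrm{OPT}\ \ge\ \mathbb E\,c(Z)-\mathbb E\,c(A)\ \ge\ (1/\rho-1)\,\mathbb E\,c(A).$$

Choose an outcome in which $c(A)$ is at most its expectation. □

For unit edge costs we may take $\rho=1/2$. This recovers the theorem of Füredi (2015), with the same constant.

The assumptions of Theorem 1 cannot simply be dropped. The example of Section 1.2 shows that the triangle inequality cannot be relaxed by any factor $\rho>1$. With $\rho=1$, the 5-cycle is optimal, so the last assertion needs strictness.

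Equal blocking costs are also needed. Take unit weights and edge costs, $\eta=1$ and $\beta=n-1$. Let one vertex have blocking cost $n-1$ and the others blocking cost 1. The star centered at the expensive vertex is feasible and costs $n-1$. A cluster graph with $p$ parts has resilience $n-p$, so the only feasible one is $K_n$, which costs $n/2$ times as much.

### 2.4. On computational complexity

Partitioning a metric space into at most $k$ parts so as to minimize $\sum_C c(K(C))$ is the *min-sum $k$-clustering* problem. It is *NP*-hard already for $k=2$ (Fernandez de la Vega & Kenyon, 2001). It admits:

- a polynomial-time $O(\log n)$-approximation (Behsaz, Friggstad, Salavatipour, & Sivakumar, 2019);
- a polynomial-time approximation scheme for every fixed $k$ (Fernandez de la Vega, Karpinski, Kenyon, & Rabani, 2003), with a fixed-parameter version due to Karthik, Lee, Rabani, Schwiegelshohn, & Zhou (2026).

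**Corollary 2.** *For metric costs, and with weights and blocking costs as in Theorem 1, the decision version of CBRND is NP-complete. The optimization version has an $O(\log n)$-approximation and, for fixed $n-\beta$, an approximation scheme. All these algorithms return networks with resilience at least $\beta$.*

**Proof.** By Theorem 1, the problem is min-sum $(n-\beta)$-clustering, and a partition serves as a certificate. □

Membership in *NP* is not evident from the definition. Checking the feasibility of a given network means checking that $\alpha(H)\le n-\beta$, which is *coNP*-complete.

The conversion to a cluster graph can also be made deterministic. By (3), each iteration has a pivot that inserts no more cost than it removes, and such a pivot can be found by trying all vertices.

## 3. Arbitrary clique thresholds

For unit instances with $\eta\ge2$, the pivot partition of a feasible network need not be feasible. We first show that it still preserves the linear relaxation of resilience in expectation. We then modify it to preserve resilience itself.

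### 3.1. The linear relaxation of the blocker problem

Let $y_i$ indicate that vertex $i$ survives. Relaxing integrality in the blocker problem gives

$$\mathcal B_{LP}(H,\eta)=\min_{y\in[0,1]^V}\Big\{\sum_i b_i(1-y_i):\ \sum_{i\in Q}w_iy_i\le\eta\ \text{ for all cliques }Q\text{ of }H\Big\}.$$

Clearly, $\mathcal B_{LP}\le\mathcal B$. If $b=w$, then

$$\mathcal B_{LP}(G_{\mathcal P},\eta)=w(V)-\sum_{C\in\mathcal P}\min\{w(C),\eta\}.\tag{4}$$

By (2), the two measures agree on cluster graphs in unit instances.

**Theorem 2.** *Assume gravity costs with $\mu=w=b$; this includes unit instances with metric costs. For every graph $H$, the output of Algorithm 1 satisfies*

$$\mathbb E\,c(G_{\mathcal P})\le c(H)\qquad\text{and}\qquad\mathbb E\,\mathcal B_{LP}(G_{\mathcal P},\eta)\ge\mathcal B_{LP}(H,\eta)\quad\text{for all }\eta>0.$$

*Consequently, for all $\eta>0$ and $\lambda\ge0$, some cluster graph maximizes $\lambda\,\mathcal B_{LP}(H,\eta)-c(H)$ over all graphs $H$.*

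**Proof.** The cost bound is Lemma 1. Let $p_v=\Pr(v\in J)$ and $y_v=\min\{1,\eta p_v/w_v\}$. A clique $Q$ of $H$ contains at most one pivot. Hence,

$$\sum_{v\in Q}w_vy_v\le\eta\sum_{v\in Q}p_v\le\eta,$$

so $y$ is feasible for the relaxation. By Lemma 2,

$$\mathbb E\sum_{v\in J}\min\{w(C_v),\eta\}\le\sum_{v\in V}\min\{\mathbb E\,w(C_v),\,\eta p_v\}=\sum_{v\in V}w_vy_v\le w(V)-\mathcal B_{LP}(H,\eta).$$

Together with (4), this proves the second inequality. For the last claim, apply both inequalities to a maximizer and choose an outcome that is at least as good as the average. □

### 3.2. Integer blockers

We now require feasibility with certainty. The idea is to set aside a largest $\eta$-colorable set, apply Algorithm 1 to the rest, and give each pivot $\eta$ private neighbors from the set. The removal of maximum independent sets is also the basis of the argument of Baumann & Briggs (2022) for unit edge costs.

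**Lemma 3.** *Let $S$ be a largest vertex set of $H$ that is a union of $\eta$ disjoint, possibly empty, independent sets. For every independent set $J\subseteq V\setminus S$, there are pairwise disjoint sets $L_v\subseteq N(v)\cap S$, $v\in J$, each of size $\eta$.*

**Proof.** Let $I_1,\dots,I_\eta$ be the independent sets forming $S$. Fix $t$ and $J'\subseteq J$. The set $(I_t\setminus N(J'))\cup J'$ is independent and disjoint from the other classes. By the maximality of $|S|$, we have $|N(J')\cap I_t|\ge|J'|$. Hall's theorem now gives a matching of $J$ into $I_t$. Let $L_v$ consist of the $\eta$ vertices matched to $v$. □

**Theorem 3.** *Every unit instance with metric costs has a feasible cluster graph of cost at most $(\eta+1)\,\mathrm{OPT}$. If the costs of all pairs are positive and the ratio of the largest to the smallest is $\Delta$, it has one of cost at most*

$$\Big(1+\frac{2\Delta\,n(n-\beta)}{\beta^2}\Big)\mathrm{OPT}.$$

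**Proof.** Let $H$ be optimal, let $S$ be as in Lemma 3, and put $T=V\setminus S$. The graph $H[S]$ has no clique with $\eta+1$ vertices, so $T$ is a blocker and $|T|\ge\beta$.

Apply Algorithm 1 to $H[T]$ with unit masses, and apply Lemma 3 to its pivot set $J$. Let $\mathcal Q$ consist of the sets $C_v\cup L_v$ for $v\in J$, with all other vertices as singletons. By (2), every outcome satisfies

$$\mathcal B(G_{\mathcal Q},\eta)=n-\eta|J|-(|S|-\eta|J|)=|T|\ge\beta.$$

To bound the cost, let $s_v$ be the total cost of the edges of $H$ between $v\in T$ and $S$. For a pivot $v$, put

$$a_v=\sum_{u\in C_v}c_{uv},\qquad \ell_v=\sum_{x\in L_v}c_{vx}\le s_v.$$

Applying the triangle inequality through $v$, the pairs between $C_v$ and $L_v$ cost at most $\eta a_v+|C_v|\ell_v$. By (1), the pairs inside $L_v$ cost at most $(\eta-1)\ell_v$. Therefore,

$$c(G_{\mathcal Q})\le\sum_{v\in J}\big(c(K(C_v))+|C_v|s_v\big)+\eta\sum_{v\in J}(a_v+\ell_v).\tag{5}$$

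By Lemmas 1 and 2, the first sum has expectation at most $c(H[T])+\sum_{v\in T}s_v\le c(H)$. Fix an outcome in which this sum is at most $c(H)$. The second sum is the cost of a subgraph $F$ of $H$ consisting of vertex-disjoint stars. Thus

$$c(G_{\mathcal Q})\le c(H)+\eta\,c(F)\le(\eta+1)\,c(H).$$

For the second bound, Lemma 3 gives $\alpha(H[T])\le|S|/\eta\le(n-\beta)/\eta$. By Turán's theorem, $H[T]$ has at least $\eta|T|^2/(2(n-\beta))-|T|/2$ edges. Lemma 3 also shows that each vertex of $T$ has a neighbor in $S$. Hence, $H$ has at least $\eta\beta^2/(2(n-\beta))$ edges. Since $F$ has fewer than $n$ edges,

$$\frac{\eta\,c(F)}{c(H)}\le\frac{2\Delta\,n(n-\beta)}{\beta^2}.\qquad\square$$

## 4. A polynomial-time algorithm

This section concerns unit instances with metric costs, with $\eta$ part of the input. We show that a small loss of resilience removes the dependence on $\eta$ and makes an approximate design efficiently computable.

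The metric assumption is essential, as a variant of the reduction of Zhong et al. (2023) shows. Let $\beta=1$, and give cost 1 to the edges of a given graph and a very large cost to its non-edges. Finding a network with positive resilience and cost within a constant factor of optimal would then decide whether the graph has a clique with $\eta+1$ vertices.

### 4.1. Quasi-cliques and distances

**Definition 3.** Let $\gamma\in(1/2,1]$. A *$\gamma$-quasi-clique* of $H$ is a set $Q$ in which every vertex has at least $\gamma(|Q|-1)$ neighbors in $Q$. It is *large* if $|Q|>\eta$. We write $\mathrm{OPT}_\gamma$ for the minimum cost of a network in which a large $\gamma$-quasi-clique survives every deletion of fewer than $\beta$ vertices.

Note that $\mathrm{OPT}_\gamma\le\mathrm{OPT}_1=\mathrm{OPT}$. Put $\kappa=2\gamma-1$.

**Lemma 4.** *Let $Q$ be a large $\gamma$-quasi-clique of $H$, and let $\sigma_i$ be the total cost of the edges of $H[Q]$ at $i$. Then $\kappa\eta\,c_{ij}\le\sigma_i+\sigma_j$ for all $i,j\in Q$. Moreover, some $v\in Q$ satisfies*

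$$\sum_{u\in Q}c_{uv}\le\frac{4\,c(H[Q])}{\kappa\eta}.$$

**Proof.** Let $q=|Q|-1\ge\eta$. Two non-adjacent vertices of $Q$ have at least $2\gamma q-(q-1)>\kappa q$ common neighbors in $Q$. Two adjacent ones have at least $2(\gamma q-1)-(q-1)=\kappa q-1$.

In either case, distinct $i,j\in Q$ are joined in $H[Q]$ by at least $\kappa\eta$ edge-disjoint paths with at most two edges. Each path costs at least $c_{ij}$, and all its edges meet $i$ or $j$. This proves the first claim.

For the second, choose $v$ with the smallest $\sigma_v$. Then $c_{uv}\le2\sigma_u/(\kappa\eta)$ for all $u\in Q$, and $\sum_{u\in Q}\sigma_u=2c(H[Q])$. □

### 4.2. The algorithm

Fix $\varepsilon\in(0,1)$ and an estimate $\Gamma>0$ of the optimal cost. Set

$$r=\frac{16\,\Gamma}{\kappa\eta\varepsilon\beta},\qquad s=\Big\lceil\frac{2\eta}{\varepsilon}\Big\rceil,\qquad U_v=\{u\in V:\ c_{uv}\le2r\}.$$

**Definition 4.** A *seed* at $v$ is a set $X\subseteq U_v$ of size $\eta+g$, for some integer $1\le g\le\beta$, such that $\sum_{u\in X}c_{uv}\le3rg$.

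A seed can be found, if one exists, by testing the $\eta+g$ vertices nearest to $v$ for each $g$. The choice of well-separated centers below follows the familiar approach to facility location and bottleneck problems (Hochbaum & Shmoys, 1986).

**Algorithm 2:** Construction of a cluster graph for a given $\Gamma$.

> 1. Among the vertices that have a seed, choose a maximal set of *centers* with pairwise distances greater than $5r$. Fix a seed $X_v$ at each center $v$.
> 2. Assign each vertex within distance $5r$ of some center to a nearest center. Let $R_v$ be the *region* assigned to $v$, and call $e_v=|R_v|-\eta$ its *surplus*.
> 3. If $\sum_ve_v<(1-\varepsilon/2)\beta$, report failure.
> 4. Shrink each region with $e_v>\beta$ to $\eta+\beta$ vertices, retaining its seed. Select regions one at a time until their total surplus reaches $(1-\varepsilon/2)\beta$.
> 5. Split each selected region with at least $2s$ vertices into $\lfloor|R_v|/s\rfloor$ parts with sizes in $[s,2s)$. Every other selected region is a single part. Return the cluster graph with these parts, leaving all other vertices isolated.

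A vertex of $X_v$ is within $2r$ of $v$ and more than $3r$ from every other center. Thus $X_v\subseteq R_v$ and $e_v\ge1$.

**Lemma 5.** *If $\Gamma\ge\mathrm{OPT}_\gamma$, then Algorithm 2 does not fail.*

**Proof.** Let $H$ attain $\mathrm{OPT}_\gamma$. We construct a set $D_1\cup D_2\cup D_3$ that meets all large $\gamma$-quasi-cliques of $H$.

Let $D_1$ contain the vertices whose incident edges in $H$ cost more than $\kappa\eta r/2$ in total. Then

$$|D_1|\le\frac{4\Gamma}{\kappa\eta r}=\frac{\varepsilon\beta}{4}.$$

By Lemma 4, every large $\gamma$-quasi-clique that avoids $D_1$ has diameter at most $r$ in the metric $c$.

Let $D_2$ contain all vertices of each region $R_v$ except for $\eta$ vertices of $X_v$. Thus $|D_2|=\sum_ve_v$.

Next, take a maximal family $Q_1,\dots,Q_p$ of pairwise disjoint large $\gamma$-quasi-cliques that avoid $D_1$ and all regions. Choose $v_i\in Q_i$ as in Lemma 4. Since $Q_i\subseteq U_{v_i}$, the number $g_i=|U_{v_i}|-\eta$ is positive. The vertex $v_i$ is more than $5r$ from every center, so it has no seed, by the maximality in Step 1.

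Put $g=\min\{g_i,\beta\}$, and consider a set of $\eta+1$ vertices of $Q_i$ and $g-1$ further vertices of $U_{v_i}$. This set is not a seed at $v_i$. Hence,

$$3rg<\frac{4\,c(H[Q_i])}{\kappa\eta}+2r(g-1),\qquad\text{and so}\qquad \min\{g_i,\beta\}<\frac{4\,c(H[Q_i])}{\kappa\eta r}.$$

The sets $Q_i$ are disjoint, so $\sum_i\min\{g_i,\beta\}\le\varepsilon\beta/4$. In particular, each $g_i$ is less than $\beta$, and $\sum_ig_i\le\varepsilon\beta/4$. Choose $g_i$ vertices from each $U_{v_i}$ and let $D_3$ be the union of these choices.

Suppose that a large $\gamma$-quasi-clique $Q$ avoids $D_1\cup D_2\cup D_3$. Its diameter is at most $r$. There are two cases.

- *$Q$ meets a region $R_v$.* Then it contains a vertex of $X_v$, so it lies within $3r$ of $v$. All its vertices therefore belong to regions and, as $Q$ avoids $D_2$, to the chosen seeds. Seeds of distinct centers are more than $r$ apart, so $Q\subseteq X_v\setminus D_2$. This set has only $\eta$ vertices, a contradiction.
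- *$Q$ avoids all regions.* By maximality, it meets some $Q_i$. Then $Q\subseteq U_{v_i}\setminus D_3$, which has at most $\eta$ vertices, again a contradiction.

It follows that $\beta\le|D_1|+|D_2|+|D_3|\le\varepsilon\beta/2+\sum_ve_v$. □

**Theorem 4.** *Given a unit instance with rational metric costs and rational $\varepsilon\in(0,1)$ and $\gamma\in(1/2,1]$, one can compute in deterministic polynomial time a cluster graph $G$ with*

$$\mathcal B(G,\eta)\ge(1-\varepsilon)\beta\qquad\text{and}\qquad c(G)\le\frac{1920}{(2\gamma-1)\,\varepsilon^2}\;\mathrm{OPT}_\gamma.$$

**Proof.** Consider a run of Algorithm 2 that does not fail. After the shrinking in Step 4, every surplus is at most $\beta$ and the total is still at least $(1-\varepsilon/2)\beta$. The selected regions therefore have total surplus in $[(1-\varepsilon/2)\beta,\,2\beta)$. From now on, $R_v$ and $e_v$ refer to these regions.

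A region that is not split contributes $e_v$ to the resilience. A split region contributes

$$|R_v|-\eta\lfloor|R_v|/s\rfloor\ge(1-\varepsilon/2)|R_v|\ge(1-\varepsilon/2)e_v.$$

Hence, the resilience is at least $(1-\varepsilon/2)^2\beta\ge(1-\varepsilon)\beta$.

If $|X_v|=\eta+g$, then

$$\sum_{u\in R_v}c_{uv}\le3rg+5r(e_v-g)\le5re_v.$$

Every part has fewer than $2s$ vertices, and $s\le3\eta/\varepsilon$. Applying (1) to each part, with the center of its region, bounds the total cost by

$$2s\cdot5r\cdot2\beta\le\frac{960\,\Gamma}{\kappa\varepsilon^2}.$$

It remains to choose $\Gamma$. First test the cluster graph whose parts are the classes of vertices at mutual distance zero, and return it if it is feasible. This happens whenever $\mathrm{OPT}_\gamma=0$. Indeed, by Lemma 4, every large $\gamma$-quasi-clique of a zero-cost network lies in one class, so deleting all but $\eta$ vertices of each class destroys them all.

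Otherwise, $\mathrm{OPT}_\gamma$ lies between the smallest positive cost $c_0$ and $c(K(V))$. Run Algorithm 2 for $\Gamma=c_0,2c_0,4c_0,\dots$ and return the first output. By Lemma 5, this occurs for some $\Gamma\le2\,\mathrm{OPT}_\gamma$, after polynomially many runs. □

Taking $\gamma=1$ gives the guarantee for CBRND. For $\gamma<1$, the theorem shows that protecting quasi-cliques instead of cliques saves at most a factor $O(\kappa^{-1}\varepsilon^{-2})$, apart from an $\varepsilon$ fraction of the resilience.

## 5. Conclusion

We have studied networks resilient to clique blockers that are built from scratch under metric costs. With unit blocking costs, overlapping cliques bring no saving when every single vertex is within the threshold and every pair exceeds it. This is Turán's theorem for metric spaces, and it reduces that case of the design problem to clustering. For unit instances with larger thresholds, we have bounded the possible saving and given a polynomial-time algorithm whose guarantee does not depend on the threshold.

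We have not proved exact optimality for larger thresholds. We conjecture that every unit instance with metric costs has an optimal network that is a cluster graph. Theorem 1 proves this for $\eta=1$, Baumann & Briggs (2022) prove it for unit edge costs, and Theorem 2 proves a relaxed form for all $\eta$. A natural first step is to replace $\eta+1$ in Theorem 3 by an absolute constant.

Unequal blocking costs call for a different structure, as the star example in Section 2.3 shows. Identifying that structure, and allowing an arbitrary initial network, are further directions for research.
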